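# The Text–Time Tradeoff in Unsupervised Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation needed to translate a text word for word, given a model of the target language and no parallel data. The target language is random, with $n$ words and about $n^\mu$ legal sentences or bigrams, and the text has length $n^\tau$, where $1<\tau<\mu$. When the two languages agree on a constant fraction of their sentences, the text determines the dictionary for every $\tau>1$. We give an algorithm that recovers the dictionary exactly in time $\exp(n^{\delta+\varepsilon})$, where
$$\delta=\frac{\mu-\tau}{\mu-1}.$$
We then prove that polynomials of degree $n^{\delta-\varepsilon}$ cannot even detect that the text is related to the target language. Hence, in the low-degree framework, efficient translation needs nearly enough text to list the whole language. The same barrier applies to next-word prediction under an unknown relabeling of the vocabulary. Our bounds cover independent sentences as well as a single Markov trajectory, and we also find the exponent when the agreement between the languages vanishes polynomially.

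## 1 INTRODUCTION

**Unsupervised translation.** A text in an unknown language can sometimes be translated by searching for the dictionary that makes it plausible in a known language. This is the principle of statistical decipherment (Ravi and Knight, 2011). A language model faces the same task in context when its tokens have been relabeled (Huang et al., 2023).

Shannon (1949) attached two quantities to this problem. The *unicity distance* is the amount of text that determines the key. The *work characteristic* is the effort needed to find the key, as a function of the amount of text. This paper concerns the second quantity, for large vocabularies.

**Set-up.** Fix an integer $k\ge2$ and constants
$$1<\tau<\mu<k,\qquad 0\le\beta<k-\mu,\qquad 0<\alpha_0\le1 .$$
Set $p=n^{\mu-k}$, $\alpha=\alpha_0n^{-\beta}$, $T=\lceil n^\tau\rceil$ and $\lambda=T/n^\mu$. A *sentence* is an ordered $k$-tuple of distinct words of $[n]$. Permutations of $[n]$ act coordinatewise on the set $\mathcal E$ of sentences.

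- The *target language* $A\subset\mathcal E$ contains each sentence independently with probability $p$.
- The *dictionary* $\pi^\star$ is an independent uniform permutation of $[n]$.
- The *source language* $B\subset\mathcal E$ is drawn independently for each $e\in\mathcal E$. With probability $\alpha$ we copy $B_e=A_{\pi^\star(e)}$. Otherwise $B_e$ is a fresh Bernoulli($p$) bit.

We observe $A$ and a text from $B$, in one of two forms.

- A *corpus* contains each $e\in B$ an independent Poisson($\lambda$) number of times, and we observe these counts. There are about $T$ sentences in total.
- A *running text*, for $k=2$, is a random walk $x_0,\dots,x_T$ on the directed graph $B$, started at a uniform word. It stops early if it reaches a word without successor, which has vanishing probability.

For $k=2$, the corpus is the knowledge-graph model of Goldwasser et al. (2023), with equal vocabularies, no loops and a Poisson sample size. The running text with $\alpha=1$ is a substitution cipher applied to a known bigram language.

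We write $\mathbb P$ for this law, and $\mathbb Q$ for the law with $\alpha=0$, under which the text is independent of $A$. A permutation $\hat\pi$ achieves *exact translation* if $\hat\pi=\pi^\star$ with high probability. It achieves *partial translation* if, with high probability, it is correct on at least $cn$ words, for a constant $c>0$.

**Related work.** Goldwasser et al. (2023) bound the sample complexity of unsupervised translation and set computation aside. Huang et al. (2023) show that a predictor which does not know the labeling of the vocabulary converges to the true language model, but their predictor averages over all $n!$ labelings. Maximum likelihood decipherment with a bigram model is NP-hard (Nuhn and Ney, 2013). That worst-case result does not address texts drawn from the model. This leaves the following question.

> *(Q1). Can an efficient algorithm translate with roughly the amount of text that suffices statistically?*

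Our model is an unbalanced hypergraph alignment problem. For correlated Erdős–Rényi graphs, statistical thresholds are given by Wu et al. (2022). Polynomial and quasi-polynomial algorithms are known when the edge correlation $\rho$ is constant or nearly so (Barak et al., 2019; Mao et al., 2023; Ding and Li, 2023). Ding et al. (2023) give a lower bound for degree $O(1/\rho)$, and a further one for graphs of density $n^{-1+o(1)}$. In our setting, the correlation between $A$ and the observed sentences is polynomially small, and these results do not identify the complexity.

> *(Q2). How does the optimal running time depend on the length of the text?*

**The low-degree model of computation.** A statistic $f$ *weakly separates* $\mathbb P$ and $\mathbb Q$ if its variance is at most $1$ under both laws and $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|$ stays bounded away from $0$ (Bandeira et al., 2022). The failure of degree-$D$ polynomials is commonly read as evidence that time $\exp(D/\mathrm{polylog}\,n)$ is required (Hopkins, 2018; Wein, 2025). This correspondence is a heuristic, with known exceptions (Buhai et al., 2025). Our theorems do not assume it.

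**Our contribution.** The statistical threshold is $\tau=1+\beta$. Above it, let
$$\delta=\frac{\mu-\tau+2\beta}{\mu-1+\beta}\in(0,1).\tag{1}$$
For every $\varepsilon>0$, we achieve exact translation in time $\exp(n^{\delta+\varepsilon})$, and we rule out weak separation at degree $n^{\delta-\varepsilon}$. In the low-degree framework, this answers (Q2) at the level of the exponent and answers (Q1) negatively.

The lower bound constrains the degree in only one of the two inputs. It allows arbitrary processing of the text. For a corpus, it alternatively allows arbitrary processing of the target language, which models unlimited pretraining.

**Main message.** Take $\beta=0$. A text of length $n^{1+\varepsilon}$ determines the dictionary, but the problem stays low-degree hard for every $\tau<\mu$. With slightly more than $n^\mu$ sentences, one could simply read off the source language from the text. Between these scales, the logarithm $D$ of the running time obeys
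$$T\approx n\,(n/D)^{\mu-1}.$$
For instance, in a bigram language where each word has about $\sqrt n$ successors, $\delta=3-2\tau$.

**Outline of the paper.** Section 2 gives the statistical threshold, Section 3 the algorithm, and Section 4 the lower bound. Section 5 discusses the results. The appendices contain the proofs.

**Notations.** Limits are taken as $n\to\infty$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the fixed parameters. We identify subsets of $\mathcal E$ with their indicator vectors. For $S\subset\mathcal E$, we write $X^S=\prod_{e\in S}X_e$, and $v(S)$ is the number of words used by $S$. The set of distinct sentences, or consecutive pairs, in the text is $O$. Finally,
$$q=T/n^k,\qquad r=\alpha q,\qquad \theta_\star=k-\mu-\beta\in(0,k-1),$$
so that $r/(pq)\asymp n^{\theta_\star}$.

## 2 INFORMATION BARRIER

Write a sentence as $(u,w)$, where $u$ is its first word. For permutations $\sigma',\sigma$, define
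$$\mathrm{sc}(\sigma',\sigma)=\#\{(u,w)\in O:\ (\sigma'(u),\sigma(w))\in A\}.$$
In particular, $\mathrm{sc}(\sigma,\sigma)$ counts the observed sentences that $\sigma$ translates into legal ones.

**Theorem 2.1.** *The following holds for both forms of text.*

1. *If $\tau>1+\beta$, then with high probability $\pi^\star$ is the unique maximizer of $\sigma\mapsto\mathrm{sc}(\sigma,\sigma)$.*
2. *If $\tau<1+\beta$, then every estimator translates $o(n)$ words correctly in expectation.*

The proof, in Appendix B, uses standard arguments. The text contains about $\alpha T$ copied sentences, and the threshold is reached when this number passes $n$.

## 3 A SUBEXPONENTIAL ALGORITHM

**Theorem 3.1.** *Let $\tau>1+\beta$ and $\varepsilon>0$. For both forms of text, there is an algorithm that achieves exact translation in time $O(\exp(n^{\delta+\varepsilon}))$.*

We guess the translations of $n^\kappa$ seed words, with $\kappa$ slightly above $\delta$, and propagate the guess. Enumerating seeds is a known device in graph matching (Mossel and Xu, 2020). Here a typical word may share no observed sentence with the seeds. We therefore propagate along a pattern that is sparse enough to occur in the text, yet dense enough to have few false occurrences in $A$.

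A *pattern* is a finite set $H$ of $k$-tuples of distinct vertices, called edges. Its vertices are divided into *seeds* and *free* vertices, and one free vertex is the *root*. Let $b=k-\tau+\beta$, so that $r\asymp n^{-b}$. For $F\subset H$, put
$$\Phi(F)=\#\{\text{free vertices covered by }F\}+\kappa\,\#\{\text{seeds covered by }F\}-b|F| .$$

**Lemma 3.2.** *For every $\kappa\in(\delta,1)$, there exist $\theta\in(0,\theta_\star)$ and a pattern $H$ such that:*

- *(P1) every nonempty $F\subset H$ has $\Phi(F)>0$, and $\Phi(F)>1$ if $F$ covers the root;*
- *(P2) every set $W$ of free vertices meets at least $|W|/\theta$ edges;*
- *(P3) the root is the only vertex that occurs only in first position.*

Balanced subgraphs serve as fingerprints in Barak et al. (2019), and trees of tuned density are used by Ding et al. (2024) to match independent graphs. Our pattern must satisfy conditions at two different densities, which we achieve by a recursive construction.

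An *embedding* of $H$ in $X\subset\mathcal E$ is an injection of its vertices into $[n]$ that sends every edge into $X$. Let $K=\lceil n^\kappa\rceil$. The algorithm runs the following steps for every injection $\varphi:[K]\to[n]$.

1. For $u\notin[K]$ and $u'\in[n]$, count the pairs $(\psi,\psi')$ with the following properties. The map $\psi$ embeds $H$ in $O$, sending the root to $u$, the seeds into $[K]$, and the free vertices outside $[K]$. The map $\psi'$ embeds $H$ in $A$, sends the root to $u'$, and equals $\varphi\circ\psi$ on the seeds.
2. Assign to each $u\notin[K]$ a word $u'$ with the largest count. Let $\sigma_0$ be a permutation that agrees with as many of these assignments as possible.
3. For $\lceil\log_2n\rceil$ rounds, solve the linear assignment problem $\sigma_{i+1}\in\arg\max_{\sigma'}\mathrm{sc}(\sigma',\sigma_i)$. Keep the last iterate as a candidate.

The output is a candidate $\sigma$ with the largest $\mathrm{sc}(\sigma,\sigma)$. Step 3 is a projected power iteration, as in Araya et al. (2024). Appendix C contains the analysis.

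## 4 LOW DEGREE LOWER BOUND

**Theorem 4.1.** *Let $\tau>1+\beta$, $0<\varepsilon<\delta$ and $D=\lfloor n^{\delta-\varepsilon}\rfloor$. Suppose that one of the following holds.*

- *(a) The text has either form, and $f$ is a polynomial of degree at most $D$ in $(A_e)_{e\in\mathcal E}$ whose coefficients are arbitrary functions of the text.*
- *(b) The text is a corpus, and $f$ is a polynomial of degree at most $D$ in the sentence counts whose coefficients are arbitrary functions of $A$.*

*If $f$ has variance at most $1$ under $\mathbb P$ and $\mathbb Q$, then $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|=o(1)$, uniformly in $f$.*

Testing is no harder than translating or predicting. A *predictor* for a running text maps $A$ and $x_0,\dots,x_{t-1}$ to a distribution $g_t$ on $[n]$. Its *gain* over uniform guessing is $\sum_{t}\log(n\,g_t(x_t))$.

**Proposition 4.2.** *Let $\tau>1+\beta$. Each of the following yields, with polynomial overhead, a test between $\mathbb P$ and $\mathbb Q$ whose error probabilities vanish:*

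1. *an algorithm achieving partial translation;*
2. *for a running text with $\beta=0$, a predictor whose gain is at least $cT$ with high probability under $\mathbb P$, for a constant $c>0$.*

*In the second setting, an inefficient predictor has gain $\gtrsim T\log n$ with high probability.*

These results are proved in Appendices D and E.

**High-level proof strategy of Theorem 4.1.** Call a set of $m$ sentences dense if it uses fewer than $\theta_\star m$ words. Up to a factor $C^m$, the expected number of dense sets among the copied sentences of the text is at most
$$\big(r\,n^{\theta_\star}m^{k-1-\theta_\star}\big)^m .$$
The base of this power is of order one at $m=n^\delta$. Smaller dense sets are rare, but they make the usual second moment diverge too early. We proceed in three steps.

1. We simulate the text from a more informative array with independent entries, without raising the degree. Even and Ganassali (2025) use a simulation of this kind to reduce the alignment of many Gaussian graphs to that of two.
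2. We delete every monomial that contains a dense set. Ding et al. (2023) and Dhawan et al. (2025) exclude dense subgraphs by conditioning. We represent the deletion by an explicit function of the latent variables with small $L^2(\mathbb P)$ norm, in the spirit of the dual certificates of Sohn and Wein (2025).
3. We count the remaining unlabeled structures, losing only a constant factor per sentence. This precision gives the exponent (1).

## 5 DISCUSSION

**Comparison with random constraint satisfaction.** Random $k$-XOR instances can be refuted in time about $\exp(D)$ from about $n(n/D)^{k/2-1}$ constraints (Raghavendra et al., 2017). For $\beta=0$, our tradeoff has the same shape with $\mu$ in place of $k/2$. It depends on the number of legal sentences and not on their length, and $\mu$ can be arbitrarily close to $k$.

**Comparison with graph alignment.** The correlation between $A_{\pi^\star(e)}$ and the presence of $e$ in a corpus satisfies $\rho^2\asymp n^{\tau-\mu-2\beta}$. Hence $n^\delta\asymp\rho^{-2/(\mu-1+\beta)}$. For $k=2$ we have $\mu-1+\beta<1$, so the required degree exceeds even $\rho^{-2}$ by a polynomial factor.

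**Limitations.** Theorem 4.1 is a statement about polynomial tests. Its consequences for general translators and predictors rely on Proposition 4.2 together with the low-degree heuristic. Also, word frequencies are nearly uniform in our model. In natural languages, frequent words may supply seeds at little cost.

**Open questions.** What is the exponent when word frequencies follow a power law? Does part (b) of Theorem 4.1 hold for a running text?

# Supplementary Material

## A Reduction to independent entries

Attach to each $e\in B$ an independent Poisson clock of rate $1$. Let $Y(t)$ be the set of sentences whose clock has rung by time $t$.

The corpus records the rings up to time $\lambda$. For a running text, let the successive departures from a word $u$ follow the successive rings among the edges leaving $u$. Given $B$, these choices are independent and uniform, so the walk has the right law.

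**Lemma A.1.** *There is a constant $C_0\ge1$ such that, with high probability under $\mathbb P$ and $\mathbb Q$, the text uses only rings before time $C_0\lambda$, and*
$$Y(\lambda/40)\subset O\subset Y(C_0\lambda).$$

Let $Y^+=Y(C_0\lambda)$, and let $Y^-$ be the set of $e\in Y(\lambda/40)$ whose bit $B_e$ was copied. Under $\mathbb P$, the triples $(A_{\pi^\star(e)},Y^-_e,Y^+_e)$ are i.i.d. and independent of $\pi^\star$, and $\pi^\star(Y^-)\subset A$. Since $\lambda\to0$ and $p=o(\alpha)$,
$$\mathbb P(Y_e^-=1)\asymp r,\qquad \mathbb P(Y_e^+=1)\asymp q,\qquad \mathbb P(Y_e^+=A_{\pi^\star(e)}=1)\asymp r.\tag{2}$$

Given $Y^+$, the ring times before $C_0\lambda$ and the starting word are independent of $(A,\pi^\star)$. Their conditional law is the same under $\mathbb P$ and $\mathbb Q$. Thus the text can be simulated from $Y^+$ and independent randomness. The simulation fails only if it runs out of rings, which has probability $o(1)$.

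**Lemma A.2.** *Let $t\asymp\lambda$, and let $(U,V)$ be the pair $(A_{\pi^\star(e)},Y(t)_e)$ under $\mathbb P$, in either order. One can write*
$$V=\max(I,Z),\qquad I=U\xi,$$
*where $U,\xi,Z$ are independent Bernoulli variables and $\mathbb EI\asymp r$. Moreover, $s=\mathbb E\xi$ either equals $1$ for all $n$ or satisfies $\limsup s<1$.*

### A.1 Proof of Lemma A.1

For a corpus, $O=Y(\lambda)$ and there is nothing to prove. Consider a running text. Let $m=T/n=\lambda np$, which grows polynomially. Fix an integer $R>2/(\mu-\tau)$ and let $C_0=12R$. By Chernoff and union bounds, with high probability:

- every out-degree $d_u$ of $B$ lies in $[np/2,2np]$;
- the edges leaving each word ring at most $m/10$ times in total before $\lambda/40$, and at least $3Rm$ times before $C_0\lambda$;
- no clock rings more than $R$ times before $C_0\lambda$, since $n^2(C_0\lambda)^{R+1}\to0$.

Condition on the out-degrees and on the words visited so far. Suppose that the walk is at $u$ and has already used $i$ distinct edges leaving $u$. The successors of $u$ then form a uniform $d_u$-set containing those $i$ words. Each used edge is taken next with probability $1/d_u$. Each unused pair $(u,w)$ with $w\ne u$ is taken with probability
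$$\frac{1-i/d_u}{n-1-i}\le\frac1{n-1}.\tag{3}$$
The number of distinct edges through which a given word is entered is therefore dominated by a $\mathrm{Bin}(T,1/(n-1))$ variable. With high probability, it is at most $2m$ for every word.

Work on these events. As long as the walk has used only rings before $C_0\lambda$, each word has been visited at most $2Rm+1\le3Rm$ times. The next step then also uses a ring before $C_0\lambda$. By induction, the whole walk does.

In particular, $i\le3Rm\le d_u/2$ throughout. By the formula in (3), each step that does not start at $w$ enters $w$ with conditional probability at least $1/(2n)$. There are at least $T/2$ such steps. By comparison with a binomial variable, the probability of having $T/2$ such steps and fewer than $m/8$ entries is $e^{-\Omega(m)}$. So, with high probability, every word is left at least $m/10$ times, and all rings before $\lambda/40$ are used. ∎

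### A.2 Proof of Lemma A.2

We have $\mathrm{Cov}(U,V)=\alpha p(1-p)(1-e^{-t})\asymp r$, which is positive. The representation therefore holds with
$$\mathbb EZ=z:=\mathbb P(V=1\mid U=0),\qquad 1-s=\frac{\mathbb P(V=0\mid U=1)}{1-z}.$$
It gives $\mathrm{Cov}(U,V)=(1-\mathbb EU)(1-z)\,\mathbb EI$. Since $\mathbb EU$ and $z\le\mathbb EV$ vanish, $\mathbb EI\asymp r$.

If $U$ is the bit of $A$, then $s\asymp r/p\to0$. Otherwise $1-s=(1-\alpha)(1-p)/(1-z)$. This is zero if $\alpha_0=1$ and $\beta=0$, and is bounded away from zero in all other cases. ∎

## B Proof of Theorem 2.1

For the upper bounds, here and in Appendix C, we relabel $A$ so that $\pi^\star=\mathrm{id}$. The arguments hold for any tie-breaking rule. Let $|\sigma|$ be the number of words moved by $\sigma$. The first part of the theorem is item (i) of the next lemma.

**Lemma B.1.** *If $\tau>1+\beta$, then with high probability:*

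- *(i) $\mathrm{sc}(\sigma,\sigma)<\mathrm{sc}(\mathrm{id},\mathrm{id})$ for all $\sigma\ne\mathrm{id}$;*
- *(ii) $\mathrm{sc}(\sigma',\sigma)<\mathrm{sc}(\mathrm{id},\sigma)$ for all $\sigma'\ne\mathrm{id}$ and all $\sigma$ with $|\sigma|\le\min(2|\sigma'|,n/2)$.*

For the second part, apply Lemma A.2 with $U_e=A_{\pi^\star(e)}$ and $V=Y^+$. Reveal $A$, $I$, $Z$ and the values of $\pi^\star$ on the words of $I$. The text can be simulated from these data, up to an event of probability $o(1)$.

Given $(A,\pi^\star)$, the probability of the set $I$ is
$$s^{|I|}(1-s)^{|A|-|I|}\,\mathbf 1\{\pi^\star(I)\subset A\},$$
and $Z$ is independent of $(A,\pi^\star,I)$. Hence $\pi^\star$ is conditionally uniform on the remaining words. Any estimator is therefore correct on at most $k\,\mathbb E|I|+1+o(n)$ words in expectation. Finally, $\mathbb E|I|\asymp n^{\tau-\beta}=o(n)$. ∎

### B.1 Proof of Lemma B.1

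Let $d=n^{k-1}r\asymp n^{\tau-1-\beta}$. We use the inclusions $Y^-\subset O\subset Y^+$.

Fix $\sigma',\sigma$ as in (ii), and let $m=|\sigma'|$. Sentences whose first word is fixed by $\sigma'$ contribute equally to both scores, so we consider only the others.

At least $m(n/2-k)^{k-1}$ of them have all their later words fixed by $\sigma$. Each of these that lies in $Y^-$ contributes to $\mathrm{sc}(\mathrm{id},\sigma)$. By (2), for some constant $c>0$, their contribution is at least $cmd$ except with probability $e^{-\Omega(md)}$.

The contribution to $\mathrm{sc}(\sigma',\sigma)$ is at most $\sum_eY^+_eA_{g(e)}$, where $g(u,w)=(\sigma'(u),\sigma(w))$ and $A$ is zero outside $\mathcal E$. The map $g$ is injective, and $g(e)\ne e$ for the sentences considered. The sum therefore has mean $O(mn^{k-1}qp)=o(md)$.

Each term shares a coordinate with at most two other terms. So the sum splits into three sums of independent Bernoulli variables. By Chernoff's bound, it is below $cmd$ except with probability $3e^{-\Omega(md)}$.

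There are at most $2n^{3m}$ pairs $(\sigma',\sigma)$ for each $m$, and $d/\log n\to\infty$. A union bound proves (ii).

For (i), let $m=|\sigma|$ and consider the at most $kmn^{k-1}$ sentences that contain a moved word. Their contribution to $\mathrm{sc}(\mathrm{id},\mathrm{id})$ is at least the number of elements of $Y^-$ that start with a moved word. Their contribution to $\mathrm{sc}(\sigma,\sigma)$ is bounded as above with $g=\sigma$. The same estimates conclude the proof. ∎

## C Proof of Theorem 3.1

Choose $\delta<\kappa<\min(1,\delta+\varepsilon)$ and the pattern of Lemma 3.2. The pattern does not depend on $n$, so the running time is $n^{K+O(1)}=O(\exp(n^{\delta+\varepsilon}))$. By Lemma B.1(i), it suffices to show that the correct guess $\varphi=\mathrm{id}$ produces the candidate $\mathrm{id}$.

Fix $u\notin[K]$. Call an injection $\psi$ *admissible* if it sends the root to $u$, the seeds into $[K]$, and the free vertices outside $[K]$.

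**Step 1: the correct count.** Let $X_u$ be the number of admissible embeddings in $Y^-$. Taking $\psi'=\psi$ shows that the count of $(u,u)$ is at least $X_u$ when $Y^-\subset O$. By (2), $\mathbb EX_u\asymp n^{\Phi(H)-1}$.

Two injections with no common image edge give independent events. For any other pair $\psi_1,\psi_2$, let $F\neq\emptyset$ be the set of edges that $\psi_2$ maps into $\psi_1(H)$. Given $\psi_1$ and $F$, there are $O(1)$ choices for $\psi_2$ on the vertices covered by $F$. Summing over its other values gives
$$\frac{\mathrm{Var}\,X_u}{(\mathbb EX_u)^2}\lesssim\sum_{\emptyset\ne F\subset H}n^{-\Phi(F)+\mathbf 1\{F\text{ covers the root}\}}=o(1),$$
by (P1). Thus $X_u\ge\mathbb EX_u/2$ with high probability.

**Step 2: the wrong counts.** Let $X'_u$ count the pairs $(\psi,\psi')$ where $\psi$ is an admissible embedding in $Y^+$, and $\psi'$ is an embedding in $A$ that agrees with $\psi$ on the seeds but not on the root. When $O\subset Y^+$, the counts of all $(u,u')$ with $u'\ne u$ sum to at most $X'_u$.

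For a potential pair, let $j=|\psi'(H)\setminus\psi(H)|$. By (P3), the image edges determine the image of the root, so $j\ge1$. Let $W$ be the set of free vertices that $\psi'$ maps outside the image of $\psi$. Every edge meeting $W$ is counted in $j$, so (P2) gives $|W|\le\theta j$. Given $\psi$ and $j$, there are therefore $O(n^{\theta j})$ choices of $\psi'$.

By (2), such a pair occurs with probability $O(r^{|H|-j}q^jp^j)=O(r^{|H|}n^{-\theta_\star j})$. Hence
$$\mathbb EX'_u\lesssim n^{-(\theta_\star-\theta)}\,\mathbb EX_u .$$

**Step 3: conclusion.** By Step 1 and Markov's inequality, $u$ is assigned correctly with probability $1-o(1)$, uniformly in $u$. With high probability, the identity then agrees with $n-o(n)$ assignments. So does $\sigma_0$, and therefore $|\sigma_0|=o(n)$.

By Lemma B.1(ii), if $|\sigma_i|\le n/2$, then either $\sigma_{i+1}=\mathrm{id}$ or $|\sigma_{i+1}|<|\sigma_i|/2$. The last iterate is thus the identity. ∎

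### C.1 Proof of Lemma 3.2

Let $y_0=1-\kappa$. By (1), $1-\delta=(k-1-b)/(k-1-\theta_\star)$. Since $y_0<1-\delta$, there is a rational $\theta=i/j\in(0,\theta_\star)$, in lowest terms, such that
$$\eta:=k-1-b-y_0(k-1-\theta)>0 .$$

**Step 1: a building block.** Divide $(0,1)$ into $i$ equal open intervals, called *core vertices*. Separately, divide it into $j$ equal open intervals, called edges. A core vertex belongs to an edge when their intervals intersect.

Since $i$ and $j$ are coprime, the incidence graph is connected and has $i+j-1$ incidences. It is therefore a tree. Since $\theta<k-1$, each edge contains at most $k$ core vertices. Complete each edge to size $k$ with new vertices, called *ports*, each of which belongs to a single edge. Take the first core vertex as the root, and order each edge so that its vertex nearest to the root comes first.

Comparing interval lengths gives two facts:

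- a set $W$ of core vertices meets at least $|W|/\theta$ edges;
- a set $F$ of edges covers a number $g\ge\theta|F|$ of core vertices.

If $F\neq\emptyset$, it has at most $|F|+g-1$ incidences with core vertices, because they form a forest. So $F$ covers at least $(k-1)|F|-g+1$ ports. For every $y\in[0,y_0]$, we obtain
$$
\begin{aligned}
g+(1-y)\,\#\{\text{ports covered}\}-b|F|
&\ge 1-y+yg+\big(k-1-b-y(k-1)\big)|F|\\
&\ge 1-y+\big(k-1-b-y(k-1-\theta)\big)|F|\\
&\ge 1-y+\eta .
\end{aligned}\tag{4}
$$

**Step 2: recursion.** Let $H_1$ be the block, with its ports as seeds. Build $H_{l+1}$ from a block by identifying each port with the root of its own copy of $H_l$. Its seeds are the seeds of these copies. Let $y_l=y_0-l\eta$.

We claim that, as long as $y_{l-1}\ge0$, every nonempty $F\subset H_l$ has $\Phi(F)>0$, and $\Phi(F)\ge1-y_l$ if $F$ covers the root. For $l=1$ this is (4).

Assume the claim for $l$, with $y_l\ge0$. Split a nonempty $F\subset H_{l+1}$ into its part $F_0$ in the top block and its parts $F_a$ in the copies attached to the ports $a$.

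Suppose that $F_0$ covers $a$. Then $a$ and $F_a$ together contribute $\Phi(F_a)$ if $F_a$ covers $a$, and $1+\Phi(F_a)$ otherwise. In both cases the contribution is at least $1-y_l$. Every other $F_a$ contributes $\Phi(F_a)\ge0$.

If $F_0\neq\emptyset$, inequality (4) gives $\Phi(F)\ge1-y_{l+1}>0$. If $F_0=\emptyset$, then $F$ misses the root and $\Phi(F)=\sum_a\Phi(F_a)>0$. This proves the claim.

Take $H=H_l$ for the first $l$ with $y_l<0$. Then (P1) holds. Each free vertex is a core vertex of exactly one block, and the blocks are edge-disjoint, which gives (P2). The ordering of the edges gives (P3). ∎

## D Proof of Theorem 4.1

In this appendix we write $\theta=\theta_\star$, and we set
$$\zeta=r\,n^\theta D^{k-1-\theta}\asymp(D/n^\delta)^{\mu-1+\beta}=o(1).$$

Let $(U_e,I_e,V_e)_{e\in\mathcal E}$ be i.i.d. copies of the variables of Lemma A.2. Let $G$ be the array $U$ relabeled by an independent uniform permutation $\pi$. For either order in that lemma, $(G,V)$ has the joint law of the arrays $A$ and $Y(t)$ under $\mathbb P$, in the corresponding order. Under $\mathbb Q$, the two arrays are independent with the same marginals. All norms below are $L^2$ norms.

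**Proposition D.1.** *If $f(G,V)$ has degree at most $D$ in $V$, with arbitrary dependence on $G$, then*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\lesssim\sqrt\zeta\,\big(\|f\|_{\mathbb P}+\|f\|_{\mathbb Q}\big).$$

We first deduce the theorem. Center $f$ so that $\mathbb E_{\mathbb Q}f=0$, and let $\Delta=|\mathbb E_{\mathbb P}f|$. Then $\|f\|_{\mathbb P}+\|f\|_{\mathbb Q}\le2+\Delta$.

In case (a), multiply $f$ by the indicator that the simulation of Appendix A succeeds. By Cauchy–Schwarz, each mean changes by $o(2+\Delta)$. Then average over the randomness of the simulation. This preserves the means, does not increase the norms, and gives a function of $(Y^+,A)$ of degree at most $D$ in $A$.

In case (b), take the conditional expectation of $f$ given $(A,Y(\lambda))$. The counts are conditionally independent, and the conditional law of the count of $e$ depends only on $Y(\lambda)_e$. This law is the same under $\mathbb P$ and $\mathbb Q$. The result has degree at most $D$ in $Y(\lambda)$, the same means, and no larger norms.

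In both cases, Proposition D.1 gives $\Delta=o(2+\Delta)$, so $\Delta=o(1)$. ∎

### D.1 First definitions and useful lemmas

Call $S\subset\mathcal E$ *sparse* if every $J\subset S$ satisfies $v(J)\ge\theta|J|$. For $R\subset S$, write $R\prec S$ if $R$ is sparse and $v(S)-v(R)\le\theta|S\set R|$, where $S\set R$ denotes $S\setminus R$. Define
$$a_{S,R}=\sum_{R\subset J\subset S}(-1)^{|S\setminus J|}\,\mathbf 1\{J\text{ is sparse}\}.$$

**Lemma D.2.** *We have $|a_{S,R}|\le2^{|S\setminus R|}$, and $a_{S,R}=0$ unless $R\prec S$.*

**Lemma D.3.** *There is a constant $C$ with the following properties.*

1. *Up to relabeling of the words, there are at most $(C\ell^{k-1-\theta})^\ell$ sparse sets of $\ell\ge1$ sentences.*
2. *If $|R|=\ell$ and $\ell+j\le D$, then at most $C^{\ell+j}(n^\theta D^{k-1-\theta})^j$ sets $S$ satisfy $R\prec S$ and $|S\setminus R|=j$.*

Taking $R=\emptyset$ in the second item shows that, for every constant $C'$,
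$$\sum_{1\le|S|\le D,\ v(S)\le\theta|S|}(C'r)^{|S|}\lesssim\zeta .\tag{5}$$

### D.2 Proof of Proposition D.1

A bar denotes a variable that has been centered and scaled to variance one. Let $r_0=\mathbb EI_e\asymp r$. The representation of Lemma A.2 gives
$$\mathbb E[\bar V_e\mid U,I]=\gamma\bar I_e,\qquad \mathbb E[\bar I_e\mid U]=\omega\bar U_e,$$
where
$$\gamma^2=\frac{(1-z)r_0}{\mathbb EV_e}\le1,\qquad \omega^2=\frac{s(1-\mathbb EU_e)}{1-r_0}\le\frac{r_0}{\mathbb EU_e}.$$
In particular,
$$\gamma^2\omega^2\lesssim\frac{r^2}{pq}\asymp r\,n^\theta.\tag{6}$$

Expand $f=\sum_{|S|\le D}f_S(G)\bar V^S$, so that $\|f\|^2_{\mathbb Q}=\sum_S\mathbb Ef_S(G)^2$. Under $\mathbb P$, let
$$\tilde f=\mathbb E[f\mid\pi,U,I]=\sum_Sf_S(G)\,\gamma^{|S|}\bar I^S .$$
This function has the same mean as $f$ and no larger norm.

Let $\mathcal T$ be the linear map on multilinear polynomials in $I$ that keeps the monomial $I^J$ when $J$ is sparse and deletes it otherwise. Set
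$$f^\flat=\sum_Sf_S(G)\,\gamma^{|S|}\,\mathcal T(\bar I^S).$$

**Step 1: the truncated mean.** Expand $\bar I^S$ in the monomials $I^J$, apply $\mathcal T$, and expand back. This gives
$$\mathcal T(\bar I^S)=\sum_{R\subset S}c_{S,R}\,\bar I^R,\qquad c_{S,R}=\Big(\frac{r_0}{1-r_0}\Big)^{|S\setminus R|/2}a_{S,R}.$$
By Lemma D.2, $c_{S,R}^2\le(8r_0)^{|S\setminus R|}\mathbf 1\{R\prec S\}$ for large $n$.

Let $N_R$ be the number of distinct relabelings of $R$. The permutation $\pi$ is independent of $G$. Hence $M_R(G):=\mathbb E[\bar U^R\mid G]$ is the average of $\bar G^{R'}$ over these relabelings $R'$. By orthonormality, $\mathbb EM_R(G)^2=1/N_R$.

The term $S=\emptyset$ of $f^\flat$ has mean $\mathbb E_{\mathbb Q}f$. Therefore
$$\mathbb E_{\mathbb P}f^\flat-\mathbb E_{\mathbb Q}f=\sum_{1\le|S|\le D}\mathbb E\Big[f_S(G)\sum_{R\prec S}\gamma^{|S|}\omega^{|R|}c_{S,R}M_R(G)\Big].$$
Each inner sum has at most $2^{|S|}$ terms. By Cauchy–Schwarz and $\gamma^2\le1$, the square of the right-hand side is at most $\|f\|_{\mathbb Q}^2$ times
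$$\Sigma:=\sum_{1\le|S|\le D}\ \sum_{R\prec S}\frac{(2\gamma^2\omega^2)^{|R|}\,(16r_0)^{|S\setminus R|}}{N_R}.$$

Group the terms by $\ell=|R|$ and $j=|S\setminus R|$. Summing $1/N_R$ over $R$ counts each class of relabelings once. Lemma D.3 and (6) thus give
$$\Sigma\le\sum_{\ell+j\ge1}(C\zeta)^{\ell+j}\lesssim\zeta .$$
We have shown that
$$|\mathbb E_{\mathbb P}f^\flat-\mathbb E_{\mathbb Q}f|\lesssim\sqrt\zeta\,\|f\|_{\mathbb Q}.\tag{7}$$

**Step 2: the cost of truncation when $\limsup s<1$.** Define
$$\chi_e=\frac{I_e-sU_e}{1-s},\qquad h=-\sum_{1\le|J|\le D}a_{J,\emptyset}\,\chi^J .$$
Given $(\pi,U)$, the coordinates of $I$ are independent, with $\mathbb E\chi_e=0$ and $\mathbb E[\chi_eI_e]=sU_e=\mathbb EI_e$. Consequently,
$$\mathbb E[\chi^JI^S\mid\pi,U]=\mathbf 1\{J\subset S\}\,\mathbb E[I^S\mid\pi,U].$$

Möbius inversion gives $\sum_{J\subset S}a_{J,\emptyset}=\mathbf 1\{S\text{ is sparse}\}$, and $a_{\emptyset,\emptyset}=1$. So, for $|S|\le D$,
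$$\mathbb E[h\,I^S\mid\pi,U]=\mathbf 1\{S\text{ is not sparse}\}\,\mathbb E[I^S\mid\pi,U].$$
The coefficients of $\tilde f$ are functions of $(\pi,U)$. It follows that $\mathbb E_{\mathbb P}[\tilde f-f^\flat]=\mathbb E_{\mathbb P}[\tilde fh]$.

The variables $\chi^J$ are orthogonal, and $\mathbb E\chi_e^2=r_0/(1-s)\lesssim r$. Lemma D.2 and (5) give $\|h\|_{\mathbb P}^2\lesssim\zeta$. Therefore
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb P}f^\flat|\lesssim\sqrt\zeta\,\|f\|_{\mathbb P},$$
and (7) concludes this case.

**Step 3: the cost of truncation when $s=1$.** Now $I=U$. Let $\Omega$ be the event that all subsets of $U$ of size at most $D$ are sparse. This event is a function of $G$. By (5), its complement has probability $O(\zeta)$ under both laws.

Replacing $f$ by $f\mathbf 1_\Omega$ preserves the degree bound in $V$. It changes each mean by at most $O(\sqrt\zeta)$ times the corresponding norm. After this replacement, $\tilde f=f^\flat$ almost surely, because every deleted monomial vanishes on $\Omega$. We conclude by (7). ∎

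### D.3 Proof of Lemma D.2

The sum defining $a_{S,R}$ has $2^{|S\setminus R|}$ terms, which gives the bound. Suppose that $a_{S,R}\ne0$. Subsets of sparse sets are sparse, so $R$ is sparse.

Every $e\in S\setminus R$ lies in a minimal non-sparse subset of $S$. Otherwise, adding or removing $e$ would never change whether $J$ is sparse, and the sum would cancel.

The function $\mathrm{ex}(J)=\theta|J|-v(J)$ is supermodular. A minimal non-sparse set $J$ has $\mathrm{ex}(J)>0$, while all its proper subsets have $\mathrm{ex}\le0$. For such a $J$ and any set $X$,
$$\mathrm{ex}(X\cup J)\ge\mathrm{ex}(X)+\mathrm{ex}(J)-\mathrm{ex}(X\cap J)\ge\mathrm{ex}(X).$$
We can pass from $R$ to $S$ by adding such sets one at a time. Hence $\mathrm{ex}(S)\ge\mathrm{ex}(R)$, that is, $v(S)-v(R)\le\theta|S\setminus R|$. ∎

### D.4 Proof of Lemma D.3

For the first item, consider a connected sparse set with $\ell$ sentences and $v$ words, so that $\theta\ell\le v\le k\ell$. Explore it breadth-first from one word, numbering the words in order of discovery. When a word is processed, list the sentences containing it that have not yet been listed. Up to relabeling, the set is determined by:

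- the number of sentences listed at each word, with at most $2^{\ell+v}$ choices;
- the position of the processed word in each sentence, with at most $k^\ell$ choices;
- the $v-1$ positions where new words are discovered, with at most $2^{k\ell}$ choices;
- the words in the remaining $(k-1)\ell-v+1$ positions, with at most $k\ell$ choices each.

Summing over $v\ge\theta\ell$ gives at most $(C\ell^{k-1-\theta})^\ell$ connected classes. The components of a sparse set are sparse, and their sizes can be chosen in at most $2^\ell$ ways. The bound for all sparse sets follows, with a larger $C$.

For the second item, we may assume $j\ge1$. Let $m=\ell+j\le D\le n$. The set of new words can be chosen in at most
$$\sum_{i\le\theta j}\binom ni\le\sum_{i\le\theta j}\Big(\frac nm\Big)^i\frac{m^i}{i!}\le e^m\Big(\frac nm\Big)^{\theta j}$$
ways. The new sentences then lie in a fixed set of at most $km$ words. They can be chosen in at most
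$$\frac{(km)^{kj}}{j!}\le k^{kj}e^m\,m^{(k-1)j}$$
ways. The product is at most $C^m(n^\theta m^{k-1-\theta})^j$, and we conclude using $m\le D$. ∎

## E Proof of Proposition 4.2

**Translation.** We threshold $\mathrm{sc}(\hat\pi,\hat\pi)$. Under $\mathbb P$, the number of sentences of $Y^-$ inside a fixed set of at least $cn$ words is binomial with mean $\gtrsim\alpha T$. Note that $\alpha T/(n\log n)\to\infty$. By Chernoff and union bounds, with high probability every such set contains at least $c'\alpha T$ sentences of $Y^-$, for a constant $c'>0$. Partial translation therefore gives $\mathrm{sc}(\hat\pi,\hat\pi)\ge c'\alpha T$ with high probability.

Under $\mathbb Q$, we have $|O|\le2T$ with high probability. Given such an $O$, the score of a fixed permutation is binomial with mean at most $2Tp=o(\alpha T)$. It reaches $c'\alpha T$ with probability at most $2^{-c'\alpha T}$. A union bound over the $n!$ permutations shows that the test is correct with high probability.

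**Prediction.** We threshold the gain at $cT$, so it suffices to show that the gain is at most $o(T)$ under $\mathbb Q$. Let $Q(x)$ be the probability of the observed trajectory given $x_0$. Since the text is independent of $A$, Markov's inequality gives $\prod_tg_t(x_t)\le n\,Q(x)$ with high probability. By (3), $Q(x)\le(n-1)^{-|O|}$.

On the event of Lemma A.1, the number $T-|O|$ of repeated pairs is at most the number of rings before $C_0\lambda$ that are not the first ring of their clock. The latter has mean $O(n^2p\lambda^2)=O(T\lambda)$. With high probability, the gain is therefore at most
$$\log n+T\log\frac n{n-1}+(T-|O|)\log n=o(T).$$

Finally, for each permutation $\sigma$, consider the predictor that spreads half of its mass uniformly over $[n]$ and half uniformly over the successors that $\sigma$ makes legal. With high probability, all out-degrees of $A$ lie in $[1,2np]$. For $\sigma=\pi^\star$, the gain is then at least
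$$|Y^-|\log\frac1{4p}-T\log2\gtrsim T\log n$$
with high probability, because $|Y^-|\asymp T$ when $\beta=0$. The uniform Bayesian mixture of these $n!$ predictors loses at most $\log n!=o(T)$ relative to the best of them. ∎
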